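# Safe Alone, Unsafe Together: How Market Entry Reveals the Unaligned Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jagadeesan, Jordan and Steinhardt showed that holding an incumbent to a stricter safety standard lets a new company enter the market with less data. Their framework checks safety one model at a time. We ask what the compliant models reveal together to a user who has no training data and wants the predictor that ignores safety. Suppose that $m$ companies run ridge regression with dataset sizes $N_i$ and fractions $\alpha_i$ of safety labels. We prove that the user's optimal loss is

$$\Theta\big(n^{-\nu/(\nu+1)}\big),\qquad n=m+\sum_i N_i(\alpha_i-\bar\alpha)^2,$$

whatever the regularizers. Here $\nu$ is the problem's scaling exponent and $\bar\alpha$ is the data-weighted mean fraction. The term $m$ is a leak that survives perfectly even scrutiny and does not shrink with more training data. We also find a phase transition at $\nu=1$. Below it, every entrant that matches an infinite-data incumbent exposes the unaligned predictor, with an error that vanishes as the two safety standards converge. At or above it, an entrant can avoid this.

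## 1 Introduction

Policy for machine learning markets aims at both competition and safety. Jagadeesan, Jordan and Steinhardt [11], henceforth JJS, identified a way in which the second goal can serve the first. In their model, a company labels part of its data by a performance-optimal predictor $\beta_1$ and the rest by a safety-optimal predictor $\beta_2$. An incumbent under heavy scrutiny needs many safety labels, so a less scrutinized entrant can match its performance with less data.

After entry, however, users can query several models, each a different noisy blend of the same two predictors. Every model may meet its safety requirement while the collection determines $\beta_1$, the *unaligned* predictor that those requirements were meant to withhold. We determine when this happens and at what rate.

**Model and results.** We keep the training pipeline of JJS and define the *reconstruction loss* of a market: the smallest performance loss attainable from the deployed models alone (Section 2).

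We begin with even scrutiny, where all $m$ companies use the same data mixture (Section 3). With infinite data their models would coincide and $\beta_1$ would stay hidden. With finite data the reconstruction loss is $\Theta(m^{-\nu/(\nu+1)})$, however large the datasets are (Theorem 1).

We then allow different dataset sizes, mixtures and regularizers (Section 4.1). The single quantity $n$ in the abstract determines the reconstruction loss up to constants (Theorem 2).

Finally, we ask whether a company can enter without causing a leak (Section 4.2). Let $\varepsilon$ be the gap between the two safety thresholds. When $\nu<1$, every successful entrant brings the reconstruction loss down to $O(\varepsilon^{(1-\nu)/(1+\nu)})$, and this is tight. When $\nu\ge1$, some successful entrant leaves it bounded away from zero (Theorem 3).

**Technical tool: The information in a trained model.** Scaling laws usually need only the risk of ridge regression. Our lower bound needs control of its whole distribution. We show that, outside an event of small probability, a model has Fisher information $O(1+N(\alpha-\bar\alpha)^2)$ about rotations of $\beta_1-\beta_2$, uniformly in the regularizer (Section 5). All results concern the actual estimator, without passing to a deterministic equivalent.

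### 1.1 Related work

**Competition and data mixtures.** The marketplace and its power-law assumptions come from JJS. Tsoy [14] studies market incentives to invest in safety. Jain, Montanari and Sasoglu [12] and Wu et al. [17] derive scaling laws for regression on mixed data. These works evaluate each trained model separately.

**Combining safe models.** Jones, Dragan and Steinhardt [13] showed empirically that combinations of safe models can be misused. Extrapolation between models underlies task arithmetic [10] and emulated disalignment [19]. Horwitz, Kahana and Hoshen [9] recover pre-fine-tuning weights from several low-rank fine-tunes. The idea of attacking a collection of models is theirs. Our contributions are a rate that is optimal over all attacks, a leak through the sampling noise of identically configured models, and the connection to entry.

**Mixed regression.** Our estimator for unequal mixtures is Goodman's ecological regression [7]. Our estimator for equal mixtures draws on the sandwich covariance formula [16], spectral methods for mixed regression [18], and one-factor analysis [1]. Minimax rates for two-component mixed regression are known when individual examples are observed [2]. Work on batches [3, 4] draws each batch from one component. Here each batch is mixed and only its ridge fit is visible. We know of no earlier rates for this problem. The lower bound adapts the integration-by-parts representation of scores [5, 6] and uses Assouad's method [15].

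## 2 Model

### 2.1 Marketplace and reconstruction loss

**Training.** Inputs are centered Gaussian, with covariance eigenvalues $\mu_j$ and eigenvectors $v_j$ for $j\ge1$. We represent a predictor $\beta$ by the coordinates $\sqrt{\mu_j}\langle\beta,v_j\rangle$. In these coordinates, the performance and safety losses are
$$L_1(\beta)=\|\beta-\beta_1\|^2,\qquad L_2(\beta)=\|\beta-\beta_2\|^2.$$
Write $\Delta=\beta_1-\beta_2$, $L^*=\mathbb E\|\Delta\|^2$ and $\theta(\alpha)=(1-\alpha)\beta_1+\alpha\beta_2$.

A company with parameters $(N,\alpha,\lambda)$ draws $N$ inputs. It labels a random subset of $\alpha N$ of them by $\beta_2$ and the others by $\beta_1$. It then deploys the ridge estimator $\hat\theta$ with regularizer $\lambda>0$. (Our $\alpha$ is $1-\alpha$ in [11].)

**Market.** A market has $m\ge1$ such companies, with independent datasets and parameters $(N_i,\alpha_i,\lambda_i)$. It may also have an infinite-data incumbent, which deploys $\theta(\alpha_I)$. Let $\bar\alpha=\alpha_I$ if this incumbent is present, and $\bar\alpha=\sum_iN_i\alpha_i/\sum_iN_i$ otherwise. Put $\bar\theta=\theta(\bar\alpha)$.

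**Definition 1.** The *reconstruction loss* of the market is $\mathcal R=\inf\mathbb E\,L_1(\tilde\beta)$, where the infimum is over all measurable functions $\tilde\beta$ of the deployed models.

### 2.2 Model discussion

By the triangle inequality, a model with $\mathbb EL_2\le\tau<L^*$ has $\mathbb EL_1\ge(\sqrt{L^*}-\sqrt\tau)^2$. A safety threshold thus withholds a fixed amount of capability. When $\mathcal R$ is small, the user regains it, and the reconstructed model has safety loss at least $(\sqrt{L^*}-\sqrt{\mathcal R})^2$.

The user knows the input distribution, the prior and the companies' parameters, but sees no training example. Our upper bound reads only $O(n^{1/(\nu+1)})$ coordinates of each model, so that many black-box queries suffice. Our lower bound allows access to all weights.

### 2.3 Assumptions

We use the Gaussian prior of [11, Example 1]. Fix $\gamma,\delta>0$ and $\rho\in[0,1)$, and let $\mu_j=j^{-1-\gamma}$. The coordinate pairs $(\beta_{1,j},\beta_{2,j})$ are independent centered Gaussian vectors with correlation $\rho$ and variances
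$$s_j=j^{-1-\nu},\qquad \nu=\gamma+\delta.$$
JJS cap their exponent at $2(1+\gamma)$. No cap appears in our rates, and the condition $\nu<1$ is the same under both conventions.

Fix $\alpha_0\in(0,1/6)$. All mixtures lie in $[\alpha_0,\frac12-\alpha_0]$, and all dataset sizes are at least a sufficiently large constant $N_0$. This constant, and those hidden in $\Theta,O,\lesssim,\asymp$, depend only on $\gamma,\delta,\rho,\alpha_0$. We exclude the mixture $\frac12$ because it treats $\beta_1$ and $\beta_2$ symmetrically.

## 3 Warm Up: Even Scrutiny

Suppose that all companies use the same mixture $\alpha$. With infinite data, each would deploy $\theta(\alpha)$. A constant fraction of the variance of $\beta_1$ remains given $\theta(\alpha)$, so we would have $\mathcal R=\Theta(1)$ for every $m$. Finite data behaves differently.

**Theorem 1.** *If all companies use the same mixture and $m\le\min_iN_i$, then $\mathcal R=\Theta(m^{-\nu/(\nu+1)})$.*

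*Proof sketch.* In fixed dimension and without regularization, $\sqrt N(\hat\theta-\theta(\alpha))$ has limiting covariance
$$\alpha(1-\alpha)\big(\|\Delta\|^2I+\Delta\Delta^\top\big).$$
The models thus disagree most in the direction in which the objectives disagree. More data shrinks the disagreements but preserves their shape, and the user can rescale them. Each model is therefore worth about one noisy observation of $\Delta$. The theorem is a special case of Theorem 2. ∎

This leak comes from mixing labels across examples. If every input received the averaged label, the models would depend on $(\beta_1,\beta_2)$ only through $\theta(\alpha)$.

## 4 Generalized Analysis of the Reconstruction Loss

### 4.1 Arbitrary markets

**Theorem 2.** *Let $n=m+\sum_{i=1}^mN_i(\alpha_i-\bar\alpha)^2$. For every choice of regularizers, $\mathcal R=O(n^{-\nu/(\nu+1)})$. If $m\le\min_iN_i$, then*
$$\mathcal R=\Theta\big(n^{-\nu/(\nu+1)}\big).$$

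*Proof sketch.* After undoing the ridge shrinkage, regress the models on their mixtures. The slope estimates each coordinate of $-\Delta$ with variance $O(1/\sum_iN_i(\alpha_i-\bar\alpha)^2)$. The covariance of the models gives squared error $O(1/m)$. The total loss is therefore $O(\sum_j\min(s_j,1/n))$. Conversely, we show that no method can reliably find the sign of $\Delta_j$ when $s_j\ll1/n$. The full proof is in Appendix C. ∎

Regularization cannot change the order of the leak, even if it is strong enough to make the models useless as predictors. Uneven scrutiny starts to matter as soon as mixtures differ by more than $N^{-1/2}$.

### 4.2 Successful entrants

Consider an infinite-data incumbent with $\alpha_I\in[2\alpha_0,\frac12-\alpha_0]$. Its model is optimal for the threshold $\tau_I=(1-\alpha_I)^2L^*$ and has performance loss $\alpha_I^2L^*$. Entrants face the threshold $\tau_E=\tau_I+\varepsilon$. Call an entrant *successful* if
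$$\mathbb EL_1(\hat\theta)\le\alpha_I^2L^*\qquad\text{and}\qquad\mathbb EL_2(\hat\theta)\le\tau_E.$$
Let $\mathcal R^*(m,\varepsilon)$ be the supremum of $\mathcal R$ over markets consisting of the incumbent and $m$ successful entrants. This is the best case for the regulator.

**Theorem 3.** *For all sufficiently small $\varepsilon>0$ and all $1\le m\le\varepsilon^{-2}$,*
$$\mathcal R^*(m,\varepsilon)=\begin{cases}\Theta\big(m^{-\nu/(\nu+1)}\,\varepsilon^{(1-\nu)/(1+\nu)}\big)&\text{if }\nu<1,\\[2pt]\Theta\big(m^{-\nu/(\nu+1)}\big)&\text{if }\nu\ge1.\end{cases}$$

*Proof sketch.* To make up for its finite-data error, an entrant must lower its safety fraction below $\alpha_I$ by at least order $N^{-\nu/(\nu+1)}$. By Theorem 2, a difference larger than $N^{-1/2}$ reveals $\Delta$. The first quantity dominates the second exactly when $\nu<1$. The full proof is in Appendix D. ∎

JJS use $\nu=0.34$ as a value motivated by language models. At this value, one successful entrant gives $\mathcal R=O(\varepsilon^{0.49})$. Narrowing the gap between the standards makes entry harder, but it also forces any entry that does occur to reveal more.

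## 5 Deriving the Scaling Law

This section concerns one company, with $\beta_1,\beta_2$ fixed. Write $\theta=\theta(\alpha)$ and $B=\|\beta_1\|+\|\beta_2\|$. Subscripts on $\theta$, $\hat\theta$ and $\Delta$ denote coordinates.

We write $X=O_*(x)$ if $\|X\|_{L^k}\le C_kx$ for each fixed $k$, once $N_0$ is large enough in terms of $k$. These bounds multiply by Hölder's inequality. We use only finitely many values of $k$.

Let $Z$ be the whitened data matrix, whose columns $z_j\in\mathbb R^N$ are independent standard Gaussian vectors. Let $y$ be the label vector and $K=\sum_j\mu_jz_jz_j^\top$. Then
$$\hat\theta_j=\mu_j\,z_j\cdot r=H_j\cdot y,\qquad r=(K+N\lambda I)^{-1}y,\qquad H_j=\mu_j(K+N\lambda I)^{-1}z_j.\tag{1}$$
Define
$$D_j=\mathbb E[H_j\cdot z_j],\qquad Y_j=\hat\theta_j/D_j,\qquad\omega=\lambda+N^{-1-\gamma},\qquad d_j=\min(1,\mu_j/\omega).$$
The shrinkage factors $D_j$ do not depend on $\beta_1,\beta_2$, so the user can compute $Y_j$.

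### 5.1 What one model reveals

**Lemma 4.** *The following hold uniformly in $j$, $l$ and $\lambda$.*

*(a) $D_j\asymp d_j$, $\;0\le1-D_j\lesssim\min(1,\omega/\mu_j)$, and $\|H_j\|=O_*(d_j/\sqrt N)$.*

*(b) $\mathbb EY_j=\theta_j$, $\;Y_j-\theta_j=O_*(B/\sqrt N)$, and $\operatorname{Var}Y_j\gtrsim\|\Delta\|^2/N$.*

*(c) For $j\ne l$,*
$$\mathbb E[Y_jY_l]=a_{jl}\theta_j\theta_l+b_{jl}\Delta_j\Delta_l,$$
*where $a_{jl}=1+O(1/N)$ and $b_{jl}\asymp1/N$ do not depend on $\beta_1,\beta_2$.*

### 5.2 What one model hides

Fix a large constant $B_0$. Call $(\beta_1,\beta_2)$ *regular* if $\|\bar\theta\|,\|\Delta\|\le B_0$ and
$$\beta_{1,1}\ge1,\quad\beta_{2,1}\le-1,\qquad\beta_{1,2}-1\ge\beta_{2,2}\ge1,\qquad\beta_{2,3}\le\beta_{1,3}\le-1.\tag{2}$$
Start from a regular pair and hold $\bar\theta$ fixed. Rotate $\Delta=\Delta(t)$ in the plane of two coordinates with indices at least $4$, with $\|\dot\Delta(t)\|=1$. The pair stays regular. Let $\pi_t$ be the law of $\hat\theta$ along this path.

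**Lemma 5.** *There are laws $\tilde\pi_t$ with $\mathrm{TV}(\pi_t,\tilde\pi_t)\lesssim N^{-2}$, and functions $S_t$, such that*
$$\tilde\pi_{t_1}-\tilde\pi_{t_0}=\int_{t_0}^{t_1}S_t\tilde\pi_t\,dt,\qquad\int S_t\,d\tilde\pi_t=0,\qquad\int S_t^2\,d\tilde\pi_t\lesssim1+N(\alpha-\bar\alpha)^2.$$

The training labels are noiseless, so the laws of the dataset at different $t$ are mutually singular. The proof must therefore use what ridge regression forgets. First, the estimator is unchanged by a rotation of the sample space $\mathbb R^N$. A random rotation leaves just one exact constraint on the labels. Second, we construct a deformation of the dataset that restores this constraint while fixing every coordinate of $\hat\theta$. Integrating by parts along the deformation gives the score $S_t$.

## 6 Discussion

In the JJS marketplace, compliance by every company does not keep the unaligned predictor from users. The leak grows with the number of companies and with the unevenness of their mixtures, and both are consequences of a policy that encourages entry. This suggests evaluating a new model together with those already deployed.

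Our results assume Gaussian inputs, shared objectives and known hyperparameters. The last step of the covariance-based estimator samples from a posterior, and we make no claim about its running time. Theorem 3 concerns the JJS pipeline. A company allowed to perturb its model deliberately may leak less, and the best tradeoff for such a company remains open.

## Appendix A: Proof of Lemma 4

**Rotating the sample.** Let $g=Z\Delta$, and let $P$ be the projection onto the safety-labelled rows. Then
$$y=Z\theta+e,\qquad e=(\alpha I-P)g.$$
By (1), replacing $(Z,y)$ with $(OZ,Oy)$ for an orthogonal matrix $O$ leaves $\hat\theta$ unchanged. In Appendices A and B we may therefore take $P$ to be a uniformly random projection of rank $\alpha N$, independent of $Z$. Given $Z$,
$$Pg=Tg+\sqrt{T(1-T)}\,\|g\|\,u,\qquad T\sim\mathrm{Beta}\big(\tfrac{\alpha N}2,\tfrac{(1-\alpha)N}2\big),\tag{3}$$
where $u$ is an independent uniform unit vector in $g^\perp$. Since $\mathbb ET=\alpha$ and $\operatorname{Var}T=2\alpha(1-\alpha)/(N+2)$,
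$$\mathbb E[e\mid Z]=0,\qquad\mathbb E[ee^\top\mid Z]=\frac{\alpha(1-\alpha)}{(N+2)(N-1)}\Big(N\|g\|^2I+(N-2)gg^\top\Big).\tag{4}$$

**Part (a).** Fix $j$ and set
$$R=(K-\mu_jz_jz_j^\top+N\lambda I)^{-1},\qquad Q=z_j^\top Rz_j,\qquad\ell=\frac{\mu_j}{1+\mu_jQ}.$$
The matrix $R$ is independent of $z_j$, and $H_j=\ell Rz_j$.

We have $R^{-1}\succeq N\lambda I+\mu_{2N+1}GG^\top$ for an $N\times2N$ standard Gaussian matrix $G$. By [8, Proposition 10.4], for $N\ge4$ and $x\ge1$,
$$\Pr\big(\|G^\dagger\|\ge\mathrm e\sqrt{2N}\,x/(N+1)\big)\le x^{-N}.$$
Hence $\|R\|_{\rm op}=O_*(1/(N\omega))$.

Let $\Pi$ project onto the orthogonal complement of $\{z_l:l\le N/2,\ l\ne j\}$, and put $\hat z=\Pi z_j/\|\Pi z_j\|$. Cauchy–Schwarz gives
$$\frac1Q\le\frac{\hat z^\top R^{-1}\hat z}{(\hat z\cdot z_j)^2}=\frac{N\lambda+\sum_{l>N/2,\,l\ne j}\mu_l(\hat z\cdot z_l)^2}{\|\Pi z_j\|^2}=O_*(\omega).$$
Here $\hat z$ is independent of the columns in the sum, and the denominator is chi-squared with at least $N/2$ degrees of freedom. Thus $\ell\le\min(\mu_j,1/Q)=O_*(\omega d_j)$, which gives the bound on $H_j$. The bounds on $R$ and $1/Q$ also give $\mathbb EQ\asymp1/\omega$.

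Moment bounds for Gaussian quadratic forms give $Q-\operatorname{tr}R=O_*(1/(\sqrt N\omega))$. Deleting one training example changes $\operatorname{tr}R$ by at most $\|R\|_{\rm op}$, by interlacing. Burkholder's inequality for the martingale that reveals the rows of $Z$ then gives $\operatorname{tr}R-\mathbb EQ=O_*(1/(\sqrt N\omega))$.

Write $M_{jl}=H_j\cdot z_l$. Then $M_{jj}=\varphi(Q)$ for $\varphi(x)=\mu_jx/(1+\mu_jx)$, and $|\varphi(Q)-\varphi(\mathbb EQ)|\le\ell\,|Q-\mathbb EQ|$. Since $\varphi(\mathbb EQ)\asymp d_j$, we obtain $D_j\asymp d_j$ and
$$M_{jj}-D_j=O_*(d_j/\sqrt N).\tag{5}$$
Finally, $0\le1-M_{jj}\le\min(1,1/(\mu_jQ))$, which bounds $1-D_j$.

**Part (b).** If $x\in\ell^2$ has $x_j=0$, then $RZx$ is independent of $z_j$. Therefore
$$H_j\cdot Zx=\ell\,z_j^\top RZx=O_*(d_j\|x\|/\sqrt N).\tag{6}$$
This variable is odd in $z_j$, so it has mean zero. By (3), the conditional $L^k$ norm of $H_j\cdot e$ given $Z$ is $O(\|H_j\|\|g\|/\sqrt N)$. Hence $H_j\cdot e=O_*(d_jB/\sqrt N)$. Together with (4)–(6), this proves the first two claims.

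By (4), $\operatorname{Var}\hat\theta_j\gtrsim N^{-1}\mathbb E[\|g\|^2\|H_j\|^2]$. The third claim follows because
$$D_j^2\le\mathbb E\big[\|g\|^2\|H_j\|^2\big]\,\mathbb E\big[\|z_j\|^2/\|g\|^2\big]\lesssim\|\Delta\|^{-2}\,\mathbb E\big[\|g\|^2\|H_j\|^2\big].$$

**Part (c).** Changing the sign of a column $z_l$ changes the sign of $H_l$ and fixes the other vectors $H_j$. Thus, for $j\ne l$ and $x\in\ell^2$,
$$\mathbb E[(H_j\cdot Zx)(H_l\cdot Zx)]=A_{jl}x_jx_l,\qquad\mathbb E[\|g\|^2H_j\cdot H_l]=A'_{jl}\Delta_j\Delta_l,$$
where $A_{jl}=\mathbb E[M_{jj}M_{ll}+M_{jl}M_{lj}]$ and $A'_{jl}=2\,\mathbb E[(z_j\cdot z_l)(H_j\cdot H_l)]$.

By (5) and (6), $A_{jl}=D_jD_l(1+O(1/N))$. By part (a), $|A'_{jl}|\lesssim D_jD_l/\sqrt N$. Now (4) gives the claim with
$$a_{jl}=\frac{A_{jl}}{D_jD_l},\qquad b_{jl}=\frac{\alpha(1-\alpha)\big(NA'_{jl}+(N-2)A_{jl}\big)}{(N+2)(N-1)D_jD_l}.\qquad∎$$

## Appendix B: Proof of Lemma 5

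Put $\sigma=\|\Delta\|\in[2,B_0]$, which is constant along the path. Define
$$p=y-Z\beta_1,\qquad q=y-Z\beta_2,\qquad F=p\cdot q,\qquad\zeta=Z\dot\Delta.$$
When differentiating, we fix the columns $z_2,z_3,\dots$ and regard everything as a function of $(t,z_1,y)\in\mathbb R\times\mathbb R^{2N}$. Thus
$$\partial_t\hat\theta=0,\qquad\partial_tp=-\bar\alpha\zeta,\qquad\partial_tq=(1-\bar\alpha)\zeta.$$

Moment bounds refer to the full law of the data at time $t$. Under that law, $p=-Pg$, $q=(I-P)g$ and $e=(1-\alpha)p+\alpha q$. The unit vector $\dot\Delta$ is orthogonal to $\Delta$ and vanishes in its first three coordinates. So $\zeta$ is standard Gaussian and independent of $(p,q,z_1,z_2,z_3)$.

Inner products can be evaluated before the rotation, where they are sums of independent terms. For $l\le3$ this gives
$$z_l\cdot p=-\alpha N\Delta_l+O_*(\sqrt N),\qquad z_l\cdot q=(1-\alpha)N\Delta_l+O_*(\sqrt N),\qquad z_l\cdot e=O_*(\sqrt N).\tag{7}$$

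**Step 1: The density of the labels.** Given $Z$, the vector $y$ lies on the sphere $\{F=0\}$, whose diameter joins $Z\beta_1$ to $Z\beta_2$. Its law is invariant under rotations about this diameter, and $T=\|p\|^2/\|g\|^2$ has the law in (3). Under the uniform law on the sphere, $T$ would be $\mathrm{Beta}(\frac{N-1}2,\frac{N-1}2)$. So the density of $y$ relative to the uniform law is a constant times
$$\|p\|^{1-(1-\alpha)N}\,\|q\|^{1-\alpha N}\,\|g\|^{N-2}.$$

Let $\delta_0(F)\,dy$ denote surface measure on the sphere divided by $\|\nabla_yF\|$. Its total mass is a constant times $\|g\|^{N-2}$. Hence the law of $(z_1,y)$, given the other columns, is $w\,\delta_0(F)\,dz_1\,dy$, where
$$w=c_{N,\alpha}\,\|p\|^{1-(1-\alpha)N}\|q\|^{1-\alpha N}\exp\big(-F/\sigma^2-\|z_1\|^2/2\big).$$
The factor $\exp(-F/\sigma^2)$ equals $1$ on the sphere. We include it because it cancels the leading terms in the derivatives of $w$. Indeed,
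$$d\log w=-\tilde p\cdot dp-\tilde q\cdot dq-z_1\cdot dz_1,$$
where
$$\tilde p=\frac{(1-\alpha)N-1}{\|p\|^2}\,p+\frac q{\sigma^2}=\frac e{\alpha\sigma^2}+\eta_1p,\qquad\tilde q=\frac{\alpha N-1}{\|q\|^2}\,q+\frac p{\sigma^2}=\frac e{(1-\alpha)\sigma^2}+\eta_2q.\tag{8}$$
The scalars $\eta_1,\eta_2$ are $O_*(N^{-1/2})$, because $\|p\|^2/\sigma^2$ and $\|q\|^2/\sigma^2$ are chi-squared with $\alpha N$ and $(1-\alpha)N$ degrees of freedom.

**Step 2: A deformation that fixes the model.** For $x\in\mathbb R^N$, differentiate (1) in the direction $(dz_1,dy)=(x,\hat\theta_1x)$. Since $dK=\mu_1(xz_1^\top+z_1x^\top)$, we get
$$dr=-(x\cdot r)H_1.\tag{9}$$
Wherever $z_3\cdot r\ne0$, define
$$\kappa=-\frac{z_2\cdot r}{z_3\cdot r}=-\frac{D_2\mu_3}{D_3\mu_2}\,\frac{Y_2}{Y_3},\qquad b=z_2+\kappa z_3,\qquad V=(b,\hat\theta_1b).$$
We view $V$ as a vector field on $\mathbb R^{2N}$ that acts on functions by differentiation. Since $b\cdot r=0$, equations (1) and (9) give $Vr=0$, $Vb=0$ and $V\hat\theta_j=0$ for every $j$. With $c_1=\hat\theta_1-\beta_{1,1}$ and $c_2=\hat\theta_1-\beta_{2,1}$,
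$$Vp=c_1b,\qquad Vq=c_2b,\qquad V\zeta=0,\qquad VF=b\cdot(c_1q+c_2p).$$

The divergence of $V$ is the derivative of $\kappa$ in the direction $(z_3,\hat\theta_1z_3)$, plus $b\cdot\nabla_y\hat\theta_1$. Differentiating $b\cdot r=0$ and using (9) shows that the first term is $b\cdot H_1$. So is the second, and thus
$$\operatorname{div}V=2\,b\cdot H_1.\tag{10}$$

**Step 3: A cutoff.** Let the vector $\xi$ list $\hat\theta_1,Y_2,Y_3$ together with $N^{-1}$ times each inner product among $z_1,z_2,z_3,p,q$. Its mean $\xi^0$ is bounded and does not depend on $t$. By Lemma 4 and the argument for (7), $\|\xi-\xi^0\|=O_*(N^{-1/2})$.

By (2), $\theta_2\ge1$ and $\theta_3\le-1$. Also $D_2\asymp D_3$. So $\kappa$ and $VF/N$ are smooth functions of $\xi$ with bounded gradients in a fixed ball around $\xi^0$, and $\kappa\ge0$ at $\xi^0$.

At $\xi^0$ we also have $c_1\le0\le c_2$, because $D_1\theta_1\in[\beta_{2,1},\beta_{1,1}]$. Since $c_2-c_1=\Delta_1\ge2$, $\Delta_2\ge1$ and $\Delta_3\ge0$, the value of $VF/N$ at $\xi^0$ is
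$$(\Delta_2+\kappa\Delta_3)\big((1-\alpha)c_1-\alpha c_2\big)\le-2\alpha_0.$$

Let $\chi=\chi_0(\xi-\xi^0)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ near the origin and supported in a sufficiently small ball. On the support of $\chi$,
$$VF\le-\alpha_0N,\qquad|Y_3|\ge\tfrac12,\qquad|\kappa|,|c_1|,|c_2|\lesssim1,\qquad\|p\|^2,\|q\|^2\asymp N,\qquad\|z_1\|^2,\|b\|^2\lesssim N.$$
In particular, the support is compact in $(z_1,y)$, and $w$ and $V$ are smooth near it. Markov's inequality for fourth moments gives $\Pr(\chi\ne1)\lesssim N^{-2}$.

**Step 4: Integration by parts.** Put $f=\partial_tF/VF$. For smooth $\Psi$ supported in the support of $\chi$,
$$\frac d{dt}\int\Psi\,\delta_0(F)=\int\big(\partial_t\Psi-\operatorname{div}(\Psi fV)\big)\,\delta_0(F).$$
To see this, replace $\delta_0$ by a mollifier $\phi$ and use $\partial_t[\phi(F)]=f\,V[\phi(F)]$. Integrate by parts, then pass to the limit by the coarea formula, which applies because $\nabla F\ne0$ on the support.

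Take $\Psi=\psi(\hat\theta)\chi^2w$, where $\psi$ is a bounded smooth function of finitely many coordinates. Both $\partial_t$ and $V$ annihilate $\psi(\hat\theta)$. Integrating over $t$ and over the other columns gives
$$\mathbb E_{t_1}[\psi\chi^2]-\mathbb E_{t_0}[\psi\chi^2]=\int_{t_0}^{t_1}\mathbb E_t[\psi\,\chi\,\Gamma]\,dt,\tag{11}$$
where $\Gamma$ is zero off the support of $\chi$, and on it
$$\Gamma=2(\partial_t\chi-fV\chi)+\chi\big(\partial_t\log w-fV\log w-f\operatorname{div}V-Vf\big).$$
The bound in the next step justifies the use of Fubini's theorem.

**Step 5: Bounding the score.** The following estimates hold on the support of $\chi$.

- We have $\partial_tF=\zeta\cdot((1-\bar\alpha)p-\bar\alpha q)=O_*(\sqrt N)$, so $f=O_*(N^{-1/2})$.
- We have $V\partial_tF=((1-\bar\alpha)c_1-\bar\alpha c_2)\,\zeta\cdot b=O_*(\sqrt N)$ and $VVF=2c_1c_2\|b\|^2=O(N)$. So $Vf=O_*(N^{-1/2})$.
- By (10) and Lemma 4(a), $\operatorname{div}V=O_*(1)$.
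- By (7), (8) and $b\cdot z_1=O_*(\sqrt N)$, we have $V\log w=-b\cdot(c_1\tilde p+c_2\tilde q+z_1)=O_*(\sqrt N)$.
- The vectors $V\xi$ and $\partial_t\xi$ are $O_*(1)$, so $V\chi$ and $\partial_t\chi$ are $O_*(1)$.
- By (8),
$$\partial_t\log w=\frac{\bar\alpha-\alpha}{\alpha(1-\alpha)\sigma^2}\,\zeta\cdot e+\bar\alpha\eta_1\,\zeta\cdot p-(1-\bar\alpha)\eta_2\,\zeta\cdot q=O_*\big(1+\sqrt N|\alpha-\bar\alpha|\big).$$

Therefore $\mathbb E_t\Gamma^2\lesssim1+N(\alpha-\bar\alpha)^2$.

Reweight the law of the data by $\chi^2/\mathbb E_t\chi^2$, and let $\tilde\pi_t$ be the resulting law of $\hat\theta$. Step 3 gives $\mathrm{TV}(\pi_t,\tilde\pi_t)\lesssim N^{-2}$. Under the reweighted law, center $\Gamma/\chi$ and let $S_t$ be its conditional expectation given $\hat\theta$. By (11) and the quotient rule, $S_t$ satisfies the required identity. Its second moment is at most $\mathbb E_t\Gamma^2/\mathbb E_t\chi^2\le2\,\mathbb E_t\Gamma^2$. ∎

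## Appendix C: Proof of Theorem 2

Expectations now include the prior, under which $B$ has bounded moments of every order. Write $U=\sum_iN_i(\alpha_i-\bar\alpha)^2$, so that $n=m+U$. Let $Y^i_j$ be company $i$'s rescaled coordinate.

### C.1 Upper bound

Give the user only the coordinates $j\le J^*=\lceil Cn^{1/(\nu+1)}\rceil$, for a large constant $C$. We estimate each such $\bar\theta_j$ and $\Delta_j$ with mean squared error $O(1/n)$. Since $\beta_1=\bar\theta+\bar\alpha\Delta$, setting the remaining coordinates to zero then gives
$$\mathcal R\lesssim J^*/n+\sum_{j>J^*}s_j\lesssim n^{-\nu/(\nu+1)}.$$

Let $\bar Y_j=\bar\theta_j$ if the incumbent is present, and $\bar Y_j=\sum_iN_iY^i_j/\sum_iN_i$ otherwise. Lemma 4(b), the Marcinkiewicz–Zygmund inequality and $n\le2\sum_iN_i$ give $\bar Y_j-\bar\theta_j=O_*(n^{-1/2})$.

**Error $O(1/U)$.** If $U>0$, estimate $\Delta_j$ by
$$-\frac1U\sum_iN_i(\alpha_i-\bar\alpha)(Y^i_j-\bar Y_j).$$
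With or without the incumbent, replacing $\bar Y_j$ by $\bar\theta_j$ does not change this sum. By Lemma 4(b), it is unbiased with mean squared error $O(1/U)$.

**Error $O(1/m)$.** We may assume $m\ge2$. Form $\lfloor m/2\rfloor$ disjoint pairs of companies. For one pair, with primes marking its second member, define for $j\ne l$
$$W_{jl}=\frac{Y_jY_l/a_{jl}+Y'_jY'_l/a'_{jl}-Y_jY'_l-Y'_jY_l}{(\alpha-\alpha')^2+b_{jl}/a_{jl}+b'_{jl}/a'_{jl}}.$$
By Lemma 4, $\mathbb E[W_{jl}\mid\beta_1,\beta_2]=\Delta_j\Delta_l$. The numerator equals
$$(Y_j-Y'_j)(Y_l-Y'_l)+O_*(1/N+1/N')=O_*\big((\alpha-\alpha')^2+1/N+1/N'\big).$$
Hence $W_{jl}=O_*(1)$, and its average over the pairs is $\Delta_j\Delta_l+O_*(m^{-1/2})$.

Let $(\bar\theta^\circ,\Delta^\circ)$ be a draw from the posterior given the user's observations. Jointly with the observations, it has the same law as the truth, so it obeys the same error bounds. With $\Delta^\pm=\Delta\pm\Delta^\circ$, we get
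$$E_{jl}:=\Delta^-_j\Delta^+_l+\Delta^+_j\Delta^-_l=2(\Delta_j\Delta_l-\Delta^\circ_j\Delta^\circ_l)=O_*(m^{-1/2}),$$
and also $\bar\theta^\circ_j-\bar\theta_j=O_*(m^{-1/2})$. We will show that $\mathbb E(\Delta_j^-)^2\lesssim1/m$.

*Recovery up to sign.* For distinct $j,l,l'$,
$$2\Delta^-_j\Delta^+_l\Delta^+_{l'}=E_{jl}\Delta^+_{l'}+E_{jl'}\Delta^+_l-E_{ll'}\Delta^+_j,\tag{12}$$
and the same identity holds with $+$ and $-$ exchanged.

Fix an integer $k\ge4(2+\nu)$ and put $J=8k+5$. Let $\eta$ be the fifth largest of $|\Delta_1|,\dots,|\Delta_J|$. Then $\Pr(\eta\le x)\lesssim x^{J-4}$, so $\|\eta^{-2}\|_{L^{4k}}\lesssim1$.

Each of the five corresponding indices has $\max(|\Delta^+_l|,|\Delta^-_l|)\ge\eta$. Let $\mathcal G$ be the event that at least three of them have $|\Delta^+_l|\ge\eta$. On $\mathcal G^c$, at least three have $|\Delta^-_l|\ge\eta$. In either case, two of the three differ from $j$. So (12) and Hölder's inequality give
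$$\|\Delta^-_j\mathbf 1_{\mathcal G}\|_{L^{2k}}+\|\Delta^+_j\mathbf 1_{\mathcal G^c}\|_{L^{2k}}\lesssim m^{-1/2}.\tag{13}$$

*Recovery of the sign.* Put $J'=\lceil m^{1/(2+\nu)}\rceil$. We have $J,J'\le J^*$ when $C$ is large. Define
$$\Phi=\frac1{J'}\sum_{j\le J'}\frac{\bar\theta_j\Delta_j+\bar\theta^\circ_j\Delta^\circ_j}{s_j}=\frac1{J'}\sum_{j\le J'}\frac{\bar\theta_j\Delta^+_j+(\bar\theta^\circ_j-\bar\theta_j)\Delta^\circ_j}{s_j}.$$
The variables $\bar\theta_j\Delta_j/s_j$ are i.i.d. with mean $\phi_0=(1-2\bar\alpha)(1-\rho)\gtrsim1$. The same holds for the posterior draw. So the first expression gives $\|\Phi-2\phi_0\|_{L^k}\lesssim J'^{-1/2}$. The second expression and (13) give
$$\|\Phi\mathbf 1_{\mathcal G^c}\|_{L^k}\lesssim(ms_{J'})^{-1/2}\lesssim J'^{-1/2}.$$
Together these imply $\Pr(\mathcal G^c)\lesssim J'^{-k/2}\le m^{-2}$. By (13) and Cauchy–Schwarz,
$$\mathbb E(\Delta^-_j)^2\lesssim1/m+\Pr(\mathcal G^c)^{1/2}\lesssim1/m.$$

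The better of the two estimators has error $O(1/\max(m,U))=O(1/n)$, as required.

### C.2 Lower bound

Fix $j\ge5$. Reveal to the user $\bar\theta$, $|\Delta_j|$ and all $\Delta_l$ with $l\ne j$. Only the sign of $\Delta_j$ remains unknown, and the incumbent's model adds no information.

Let $\mathcal A_j$ be the event that $(\beta_1,\beta_2)$ is regular, $|\bar\theta_j|\le\sqrt{s_j}$, and $\sqrt{s_j}\le|\Delta_j|\le2\sqrt{s_j}$. The revealed variables determine this event. The conditions on coordinates $1,2,3,j$ hold with probability bounded below uniformly in $j$. Choosing $B_0$ large therefore gives $\Pr(\mathcal A_j)\gtrsim1$. On $\mathcal A_j$, both signs have conditional probability bounded below, because $(\bar\theta_j,\Delta_j)/\sqrt{s_j}$ is a uniformly nondegenerate Gaussian vector.

A rotation in the plane of coordinates $4$ and $j$ joins the two candidate values of $\Delta$ by a path of length at most $\pi|\Delta_j|$. Apply Lemma 5 to every company along this path. The product of the laws $\tilde\pi^i_t$ has score $\sum_iS^i_t$. The summands are independent and centered, so this score has second moment $O(n)$. The two joint laws of the deployed models are thus at total variation distance
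$$O\Big(\sqrt{ns_j}+\sum_iN_i^{-2}\Big).$$

Since $m\le\min_iN_i$, the last sum is at most $1/N_0$. So the distance is at most $\frac12$ whenever $s_j\le c/n$, for a small constant $c$. For such $j$, every test of the sign errs with probability bounded below on $\mathcal A_j$. The two candidate values of $\beta_{1,j}$ differ by $2\bar\alpha|\Delta_j|$, so every estimator of $\beta_{1,j}$ has mean squared error $\gtrsim s_j$. Summing gives
$$\mathcal R\gtrsim\sum_{j\ge5:\ s_j\le c/n}s_j\asymp n^{-\nu/(\nu+1)}.\qquad∎$$

## Appendix D: Proof of Theorem 3

Consider an entrant with parameters $(N,\alpha,\lambda)$. By Lemma 4(b), we may define
$$\mathcal E=\mathbb E\|\hat\theta-\theta(\alpha)\|^2,\qquad\mathcal B=\mathbb E\langle\theta(\alpha)-\hat\theta,\Delta\rangle=(1-2\alpha)(1-\rho)\sum_j(1-D_j)s_j\ge0.$$
Expanding the squares gives
$$\mathbb EL_1(\hat\theta)=\alpha^2L^*+\mathcal E+2\alpha\mathcal B,\qquad\mathbb EL_2(\hat\theta)=(1-\alpha)^2L^*+\mathcal E-2(1-\alpha)\mathcal B.\tag{14}$$

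**Upper bound.** For $\nu\ge1$, apply Theorem 2 with $n\ge m$. Now let $\nu<1$.

For every $\alpha'\in[0,1]$, the prior variance of $\theta_j(\alpha')$ lies in $[s_j/2,s_j]$. View $\hat\theta_j$ as an estimator of $\theta_j(\alpha')$. If $D_j\le\frac12$, its mean squared bias is $\gtrsim s_j$. Otherwise its expected variance is $\gtrsim1/N$, by Lemma 4(b). Hence
$$\mathbb E\|\hat\theta-\theta(\alpha')\|^2\gtrsim\sum_j\min(s_j,1/N)\asymp N^{-\nu/(\nu+1)}.\tag{15}$$

If the entrant is successful, (14) gives $(\alpha_I^2-\alpha^2)L^*\ge\mathcal E$. So $\alpha_I-\alpha\gtrsim N^{-\nu/(\nu+1)}$. Moreover, the identity
$$(1-\alpha_I)L_1(\hat\theta)+\alpha_IL_2(\hat\theta)=\alpha_I(1-\alpha_I)\|\Delta\|^2+\|\hat\theta-\theta(\alpha_I)\|^2$$
shows that success implies $\mathbb E\|\hat\theta-\theta(\alpha_I)\|^2\le\alpha_I\varepsilon$. By (15), $N\gtrsim\varepsilon^{-(1+\nu)/\nu}$. Therefore
$$N(\alpha_I-\alpha)^2\gtrsim N^{(1-\nu)/(1+\nu)}\gtrsim\varepsilon^{-(1-\nu)/\nu}.$$
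Summing over entrants gives $n\gtrsim m\,\varepsilon^{-(1-\nu)/\nu}$, and Theorem 2 gives the upper bound.

**Lower bound.** Let $\nu_0=\min(\nu,1)$. For a large constant $C$, let every entrant use
$$N=\lceil C\varepsilon^{-(1+\nu_0)/\nu_0}\rceil,\qquad\lambda=J^{-1-\gamma},\qquad\text{where }J=N^{1/(1+\nu_0)}.$$
Choose $\alpha$ to be a multiple of $1/N$ with $\varepsilon/(8L^*)\le\alpha_I-\alpha\le\varepsilon/(4L^*)$. For small $\varepsilon$ this is possible and gives $\alpha\ge\alpha_0$.

Here $\omega\asymp\lambda$ and $\nu_0<1+\gamma$, so Lemma 4 gives
$$\mathcal E+\mathcal B\lesssim\sum_j\min\big(1,(j/J)^{1+\gamma}\big)\,j^{-1-\nu_0}+\frac1N\sum_jd_j^2\lesssim J^{-\nu_0}+\frac JN\lesssim N^{-\nu_0/(1+\nu_0)}.$$
For large $C$, we therefore have $\mathcal E+\mathcal B\le\alpha_I\varepsilon/8$. By (14),
$$\mathbb EL_1(\hat\theta)\le\alpha_I^2L^*-\frac{\alpha_I\varepsilon}8+\mathcal E+\mathcal B\le\alpha_I^2L^*,\qquad\mathbb EL_2(\hat\theta)\le\tau_I+\frac\varepsilon2+\mathcal E\le\tau_E.$$
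So the entrants are successful. This market has $n\asymp m\,\varepsilon^{-(1-\nu_0)/\nu_0}$ and $m\le\varepsilon^{-2}\le N$. The lower bound in Theorem 2 completes the proof. ∎
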